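\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{coro}[teor]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uno}{\mathbf{1}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\br}{\mathbf{b}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf On Risk Aversion in the Bailout Dividend Problem with\\ Poisson Decision Times and Fixed Transaction Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

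\begin{document}
\maketitle

\begin{abstract}
\noindent An insurer whose surplus is an integrable spectrally negative L\'evy process pays dividends at Poisson times, for a fixed fee, and receives capital injections. We determine when its value function is concave; for large fees it is not. We prove that, even so, making the surplus riskier in the increasing concave order never benefits owners who choose how much of their wealth to invest. Under mild path assumptions, the optimal $(b_1,b_2)$-policy of the riskier model, started at or below $b_1$, earns strictly more in every safer model. Among centred L\'evy risks of finite variance, those without upward jumps are exactly the ones from which no such owners can profit. The comparison can fail for a large imposed initial capital, and for deterministic dividend dates.
\end{abstract}

\section{Introduction}

In the bailout version of de Finetti's problem, shareholders draw dividends from the surplus of an insurance company and must cover each of its deficits at a proportional cost. When the surplus is a spectrally negative L\'evy process, the expected net present value (NPV) is maximized by a dividend barrier \cite{APP}. It is maximized by a pair of barriers if every dividend carries a fixed cost $\alpha>0$ \cite{JMP,WWW}. For dividends restricted to the arrival times of a Poisson process, the case $\alpha=0$ was solved by Noba et al.\ \cite{NPYY} and extended to two-sided jumps by Mata et al.\ \cite{MNP}. Avanzi et al.\ \cite{ALW} treated fixed costs without injections. Moreno-Franco and P\'erez \cite{MP} combined injections, Poisson times and fixed costs. They found levels $b_1^*<b_2^*$ such that it is optimal to pay the surplus down to $b_1^*$ at each decision time at which it exceeds $b_2^*$.

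In all these works the law of the surplus is given. Here we ask whether the fixed cost can make the shareholders prefer a riskier business. For $\alpha=0$ the value function is concave, and there is no reason to expect this. For large $\alpha$, however, the value function of \cite{MP} is strictly convex just below $b_2^*$, so that a small fair bet is profitable there. The surplus crosses that region before every dividend. A permanent increase in risk therefore helps during one part of each dividend cycle and harms during another, and the sign of the total is not evident.

Our main result, Theorem \ref{main}, is that the harm prevails for integrable processes without upward jumps, whatever the costs, the discount rate and the Poisson rate. Suppose that $\tX$ is riskier than $X$ in the increasing concave order, that $\tX$ meets the assumptions of \cite{MP}, and that $X$ is not monotone. Then the barriers that are optimal for $\tX$ earn at least as much under $X$, from any initial capital in $[0,b_1^*]$. This interval contains the surplus left after each dividend, and any amount that the owners would choose to invest. Consequences for continuous-time decisions, model uncertainty and reinsurance follow. We also show that none of the three main restrictions can be dropped. The comparison can fail for a large initial capital, and for deterministic dates. Moreover, \emph{every} centred L\'evy risk of finite variance that has upward jumps, however small or rare, raises the value of some company (Theorem \ref{up}).

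In previous works, comparisons of this type rest on a convexity property. The device of inserting the value function of one model into the generator of another is used by El Karoui et al.\ \cite{EJS}, and by Bergenthum and R\"uschendorf \cite{BR} for processes with jumps. We use it too, but there the resulting error has a sign at every point, which is false in our setting. Alvarez \cite{A03} studied the effect of volatility through the convexity of excessive functions of diffusions, and B\"auerle and Bayraktar \cite{BB} compared ruin probabilities of controlled diffusions by time changes. Among models with fixed costs, Song et al.\ \cite{SZHW} compared average costs of $(r,q)$ inventory systems, where the risk enters through a convex holding cost. Both concave and concave--convex value functions appear in the recent work of Kelbert et al.\ \cite{KMM} on a diffusion with periodic dividends, fixed costs and dynamic reinsurance. We know of no earlier convex-order comparison for a L\'evy dividend problem with fixed costs.

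The proof has two steps.
\begin{enumerate}
\item[(1)] We compute the discounted occupation density $p$ of the controlled surplus in terms of scale functions. For an initial capital in $[0,b_1]$, it is non-increasing to the right of $b_1$; see Proposition \ref{occ}.
\item[(2)] The value function $w$ of the riskier model can fail to be concave only to the right of $b_1^*$, where $w'<1$. Together with (1), this makes the average $u\mapsto\int w(y+u)p(y)\der y$ concave on $(-\infty,0]$; see Lemma \ref{key}. A process without upward jumps only probes this half-line.
\end{enumerate}

The paper is organized as follows. Section \ref{form} describes the control problem and the order. Section \ref{pre} collects facts on scale functions, the results of \cite{MP} that we use, and some bounds. In Section \ref{conc} we give a necessary and sufficient condition for the value function to be concave. Section \ref{expr} carries out step (1), and Section \ref{ver} proves the main theorem and its consequences. Section \ref{nec} deals with the three restrictions. Auxiliary proofs are in the appendices.

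\section{Formulation of the problem}\label{form}

Throughout, $X$ is a L\'evy process with $X(0)=0$ and $\E|X(1)|<\infty$. We write $m=\E[X(1)]$, $\sigma$ for its Gaussian coefficient and $\Pi$ for its L\'evy measure, so that its generator is
\[
\cL f(y)=mf'(y)+\frac{\sigma^2}{2}f''(y)+\int[f(y+z)-f(y)-zf'(y)]\Pi(\der z).
\]
Let $\cS$ be the class of such processes with $\Pi(0,\infty)=0$. We call $X\in\cS$ \emph{regular} if its paths are not monotone and, in addition, either they have unbounded variation or $\Pi$ is absolutely continuous. These are the standing assumptions of \cite{MP}. The letter $B$ denotes an independent standard Brownian motion. Objects attached to a second process $\tX$ carry a tilde.

\subsection{Dividends at Poisson times with a fixed cost}

Fix $q,r,\alpha>0$ and $\beta>1$, and let $N^r$ be an independent Poisson process of rate $r$. A strategy $\pi=(L,R)$ consists of cumulative dividends $L(t)=\int_{[0,t]}\nu(s)\der N^r(s)$, with $\nu\geq0$ adapted and c\`agl\`ad, and cumulative injections $R$, which are adapted, right-continuous and non-decreasing with $R(0-)=0$. It is admissible for the initial capital $x\geq0$ if
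\[
U(t):=x+X(t)-L(t)+R(t)\geq0\quad\text{for all }t\geq0,\qquad \E\int_{[0,\infty)}\e^{-qt}\der R(t)<\infty.
\]
Its expected NPV and the value function are
\[
v_X^\pi(x):=\E\bigg[\sum_{t:\Delta L(t)>0}\e^{-qt}[\Delta L(t)-\alpha]-\beta\int_{[0,\infty)}\e^{-qt}\der R(t)\bigg],\qquad v_X(x):=\sup_\pi v^\pi_X(x).
\]
We put $v_X(x)=v_X(0)+\beta x$ for $x<0$. Any filtration with respect to which $(X,N^r)$ is a L\'evy process is allowed. The natural filtration is used in \cite{MP}, but verification by It\^o's formula gives the same value in the larger class.

By $r=\infty$ we mean the problem of \cite{JMP,WWW}, in which $L$ is any adapted non-decreasing step process with finitely many jumps in bounded intervals. Unless we say otherwise, $r$ is finite.

For $\br=(b_1,b_2)$ with $0\leq b_1<b_2$, the \emph{periodic $\br$-barrier strategy} reflects the surplus at $0$ and, at each arrival time $T$ of $N^r$ with $U(T-)>b_2$, pays $U(T-)-b_1$. Its expected NPV is denoted by $v^\br_X$.

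Owners with wealth $x$ who are free to decide how much of it to put into the company obtain
\begin{equation}\label{V}
V_X(x):=\sup_{0\leq y\leq x}\{x-y+v_X(y)\},\qquad x\geq0.
\end{equation}
In particular, $V_X(0)=v_X(0)$.

\subsection{Riskier surplus processes}

For $X\in\cS$, define a locally finite measure on $[0,\infty)$ by
\[
\Gamma(\der s):=\frac{\sigma^2}{2}\delta_0(\der s)+\gamma(s)\der s,\qquad\gamma(s):=\int(|z|-s)^+\Pi(\der z).
\]
Thus $\gamma(s)$ is the net premium rate for an excess-of-loss cover with retention $s$. By Taylor's formula and Tonelli's theorem,
\begin{equation}\label{gen}
\cL f(y)=mf'(y)+\int_{[0,\infty)}f''(y-s)\Gamma(\der s)
\end{equation}
whenever $f\in C^2(\R)$ is concave or convex on $(-\infty,y]$.

For $X,\tX\in\cS$ we say that $\tX$ is \emph{riskier} than $X$, and write $X\preceq\tX$, if $m\geq\widetilde m$ and $\Gamma\leq\tG$. The second condition means $\sigma\leq\widetilde\sigma$ and $\gamma\leq\widetilde\gamma$. Examples are a rise in volatility, a mean-preserving spread of the claim sizes, and the addition of an independent centred process from $\cS$. The relation is the increasing concave order, as the next lemma shows. The lemma is of a standard type (cf.\ \cite{BR}), and a proof is in Appendix \ref{A}.

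\begin{lema}\label{order}
Let $X,\tX\in\cS$. Then $X\preceq\tX$ if and only if $\E f(X(t))\geq\E f(\tX(t))$ for all $t\geq0$ and all non-decreasing concave $f$.
\end{lema}

\section{Preliminaries}\label{pre}

Let $X\in\cS$ have paths that are not non-increasing. By \eqref{gen}, its Laplace exponent is
\begin{equation}\label{psi}
\psi(\theta)=m\theta+\theta^2\int_{[0,\infty)}\e^{-\theta s}\Gamma(\der s),\qquad\theta>0.
\end{equation}
Let $\Phi(q)$ be the positive root of $\psi(\theta)=q$. The scale function $W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi(q)$. For regular $X$ it is $C^1$ on $(0,\infty)$, and $W^{(q)\prime}/W^{(q)}$ is non-increasing there; see \cite[Chapter 8]{Kyp}. We abbreviate $\phi:=\Phi(q+r)$ and set
\begin{equation}\label{Z}
Z^{(q)}(x):=1+q\int_0^xW^{(q)}(y)\der y,\qquad Z^{(q)}(x,\phi):=r\int_0^\infty\e^{-\phi z}W^{(q)}(x+z)\der z.
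\end{equation}
The last function is increasing on $\R$ and equals $\e^{\phi x}$ for $x\leq0$.

For $\lambda>0$, the $\lambda$-resolvent of $X$ reflected at $0$ is
\begin{equation}\label{res}
G_\lambda(x,\der y)=\Big[\frac{\Phi(\lambda)}{\lambda}Z^{(\lambda)}(x)\e^{-\Phi(\lambda)y}-W^{(\lambda)}(x-y)\Big]\der y,\qquad x,y\geq0;
\end{equation}
see \cite{Pis} or \cite[Appendix A]{MP}.

\subsection{The optimal strategy for a given surplus process}

Define
\[
\cG^\br f(y):=r[y-b_1-\alpha+f(b_1)-f(y)]\uno_{\{y>b_2\}},\qquad C(b):=\frac{\beta}{\phi}+\frac{r[\beta Z^{(q)}(b)-1]}{q\phi Z^{(q)}(b,\phi)}.
\]
The following statement gathers Lemmas 4.2, 4.3 and 6.3 and Theorem 6.1 of \cite{MP}, with the formulas obtained in their proofs.

\begin{prop}[Moreno-Franco and P\'erez]\label{MP}
Let $X$ be regular and $w=v_X$. There is $\br^*=(b_1^*,b_2^*)$, with $0\leq b_1^*<b_2^*$, such that $w=v_X^{\br^*}$ and the following hold.
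\begin{enumerate}
\item[(i)] $w\in C(\R)\cap C^1(\R\setminus\{0\})$. If $X$ has unbounded variation, then $w\in C^1(\R)\cap C^2(\R\setminus\{0\})$.
\item[(ii)] $w(b_2^*)=w(b_1^*)+b_2^*-b_1^*-\alpha$, and $(\cL-q)w+\cG^{\br^*}w=0$ on $(0,\infty)$.
\item[(iii)] $1<w'<\beta$ on $(0,b_1^*)$, and $0<w'<1$ on $(b_1^*,\infty)$.
\item[(iv)] $w(0)=\beta m/q-C(b_2^*)$ and, with $g:=\beta Z^{(q)}-qC(b_2^*)W^{(q)}-1$,
\begin{equation}\label{wp}
w'(x)=1+g(x)+r\uno_{\{x>b_2^*\}}\int_{b_2^*}^xW^{(q+r)}(x-y)g(y)\der y,\qquad x>0.
\end{equation}
\end{enumerate}
\end{prop}

\subsection{Approximations and bounds}

The next two lemmas are proved in Appendix \ref{A}. In the first one, $X$ may jump in both directions.

\begin{lema}\label{approx}
\begin{enumerate}
\item[(i)] For $r\in(0,\infty]$, every admissible strategy satisfies
\[
v_X^\pi(x)=x+\frac mq-\E\bigg[q\int_0^\infty\e^{-qt}U(t)\der t+\alpha\sum_{t:\Delta L(t)>0}\e^{-qt}+(\beta-1)\int_{[0,\infty)}\e^{-qt}\der R(t)\bigg].
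\]
\item[(ii)] For $r\in(0,\infty]$ and $\eps>0$, we have $|v_{X+\eps B}-v_X|\leq\beta\eps/\sqrt{2q}$.
\item[(iii)] The value function for finite $r$ is at most the one for $r=\infty$, and converges to it pointwise as $r\to\infty$.
\end{enumerate}
\end{lema}

Let $I(x)$ be the expected discounted amount injected when $x+X$ is reflected at $0$ and no dividends are paid. It is finite, and $I(x)\to0$ as $x\to\infty$ by dominated convergence.

\begin{lema}\label{bounds}
Let $X\in\cS$ have paths that are not non-increasing, and write $\Phi=\Phi(q)$.
\begin{enumerate}
\item[(i)] If $a>0$ and $a-(1-\e^{-\Phi a})/\Phi\leq\alpha$, then for $r\in(0,\infty]$ and $x\geq0$,
\[
v_X(x)\leq h_a(x):=\frac{\e^{-\Phi(a-x)^+}}{\Phi}+(x-a)^+.
\]
\item[(ii)] $v_X(x)\geq\frac{r}{q+r}(x-\alpha)-\beta I(0)$ for $x\geq0$.
\item[(iii)] There is $K>0$, not depending on $\alpha$, such that $v_X(x)\geq\e^{-(\alpha+K-x)\Phi}-\beta I(x)$ for $x\in[0,\alpha]$.
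\end{enumerate}
\end{lema}

\section{Concavity of the value function}\label{conc}

In this section $X$ is regular and $w=v_X$. By \eqref{wp},
\begin{equation}\label{wpp}
w''(x)=g'(x)=qW^{(q)}(x)\bigg[\beta-C(b_2^*)\frac{W^{(q)\prime}(x)}{W^{(q)}(x)}\bigg],\qquad0<x<b_2^*,
\end{equation}
and the bracket is non-decreasing in $x$.

\begin{lema}\label{shape}
The function $(w'-1)^+$ is non-increasing on $\R\setminus\{0\}$.
\end{lema}

\begin{proof}
It equals $\beta-1$ on $(-\infty,0)$, never exceeds $\beta-1$, and vanishes on $(b_1^*,\infty)$. If $b_1^*>0$, Proposition \ref{MP}(iii) gives $w''(b_1^*)\leq0$. Then $w''\leq0$ on $(0,b_1^*]$ by \eqref{wpp}.
\end{proof}

Concavity on the whole line is decided at the single point $b_2^*$.

\begin{prop}\label{crit}
The function $w$ is concave on $\R$ if and only if
\begin{equation}\label{cond}
\beta W^{(q)}(b_2^*)\leq C(b_2^*)W^{(q)\prime}(b_2^*).
\end{equation}
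Otherwise it is strictly convex on a left neighbourhood of $b_2^*$. With $X,q,r,\beta$ fixed, \eqref{cond} fails for all large $\alpha$. If $X$ has unbounded variation, it holds for all small $\alpha>0$.
\end{prop}

\begin{proof}
Condition \eqref{cond} says that $g'(b_2^*)\leq0$. If it fails, $w''>0$ just below $b_2^*$.

Suppose that it holds. Then $w$ is concave on $(-\infty,b_2^*]$, by \eqref{wpp} and $w'(0+)\leq\beta$. For $h>0$ put
\[
D_h(x):=w(x+2h)-2w(x+h)+w(x),\qquad\omega(h):=\max_{[b_2^*,b_2^*+2h]}(g')^+,
\]
and note that $\omega(0+)=0$. Since $g(b_2^*)=w'(b_2^*)-1<0$, we have $g<0$ on $[b_2^*,b_2^*+2h]$ for small $h$. The integral in \eqref{wp} is then non-increasing on this interval. Hence $w(x)-\omega(h)x^2/2$ is concave on $(-\infty,b_2^*+2h]$, and $D_h\leq\omega(h)h^2$ on $(-\infty,b_2^*]$.

By Proposition \ref{MP}(ii), $(\cL-q-r)w$ is affine on $[b_2^*,\infty)$, so $(\cL-q-r)D_h=0$ there. Let $x>b_2^*$ and let $\tau$ be the first time that $x+X$ falls below $b_2^*$. As $D_h$ is bounded, It\^o's formula gives
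\[
D_h(x)=\E\big[\e^{-(q+r)\tau}D_h(x+X(\tau));\tau<\infty\big]\leq\omega(h)h^2.
\]
Thus $h^{-2}D_h\leq\omega(h)$ on $\R$. Letting $h\downarrow0$ yields $w''\leq0$ in the sense of distributions.

If $w$ is concave, Lemma \ref{bounds}(ii) forces $w'\geq r/(q+r)$. Using also Lemma \ref{bounds}(i) with $a=\alpha$,
\[
\frac{r\alpha}{q+r}\leq w(\alpha)-w(0)\leq\frac1{\Phi(q)}+\beta I(0),
\]
which is false for large $\alpha$.

Finally, let $X$ have unbounded variation, and put $\xi:=(\beta Z^{(q)}-1)/(qW^{(q)})$. Let $b_r^*$ and $a^*$ be the optimal barriers for $\alpha=0$, with Poisson and with continuous decisions respectively. It is shown in \cite[Sections 3.1 and 4.1]{MP} that $0<b_r^*<a^*$, that $b_2^*>b_r^*$, that $C$ is strictly increasing on $(b_r^*,\infty)$, and that $\beta W^{(q)}/W^{(q)\prime}\leq\xi$ on $(0,a^*]$. Also, the value at $0$ for $\alpha=0$ is $\beta m/q-C(b_r^*)$.

The expected discounted number of decision times is $r/q$, so the fees lower the value by at most $\alpha r/q$. Therefore $C(b_2^*)\leq C(b_r^*)+\alpha r/q$, and $b_2^*\leq a^*$ for small $\alpha$. Since $w'(b_2^*)<1$ means $\xi(b_2^*)<C(b_2^*)$, we obtain \eqref{cond}.
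\end{proof}

\section{Expression of the occupation measure and the expected NPV}\label{expr}

Let $X\in\cS$ have non-monotone paths, and let $U$ be the surplus under an arbitrary periodic $\br$-barrier strategy with initial capital $x\geq0$. Define
\[
\mu(\der y):=\E\int_0^\infty\e^{-qt}\uno_{\{U(t)\in\der y\}}\der t.
\]
The process $U$ lies below the reflected process without dividends, so
\begin{equation}\label{growth}
\E[U(t)]\leq x+2\,\E\sup_{s\leq t}|X(s)|=O(1+t).
\end{equation}
In particular, $\mu$ has a finite first moment.

\begin{prop}\label{occ}
The measure $\mu$ has a density $p$. If $x\leq b_2$, there is a constant $A>0$ such that
\begin{equation}\label{p}
p(y)=A\Big[Z^{(q)}(b_2-y,\phi)-\frac r\phi W^{(q)}(b_1-y)\Big]-W^{(q)}(x-y),\qquad y>0.
\end{equation}
In particular, if $x\leq b_1$, then $p$ is non-increasing on $(b_1,\infty)$, and $p(y)=A\e^{-\phi(y-b_2)}$ for $y>b_2$.
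\end{prop}

\begin{proof}
Between arrival times of $N^r$, the process $U$ moves as $X$ reflected at $0$. Splitting the time axis at these times and using the compensation formula, we get
\[
\mu=\rho\,G_{q+r},\qquad\text{where}\quad\rho:=\delta_x+r\mu|_{[0,b_2]}+r\mu((b_2,\infty))\delta_{b_1}.
\]
By \eqref{res}, $\mu$ has a density. If $x\leq b_2$, then $\rho$ is carried by $[0,b_2]$, and \eqref{res} shows that $p(y)=A\e^{-\phi(y-b_2)}$ for $y>b_2$, with $A>0$.

The resolvent equation $G_q=G_{q+r}+rG_{q+r}G_q$ gives $\mu=(\rho-r\mu)G_q$. By what we have just shown,
\[
(\rho-r\mu)(\der z)=\delta_x(\der z)+\frac{rA}{\phi}\delta_{b_1}(\der z)-rA\e^{-\phi(z-b_2)}\uno_{\{z>b_2\}}\der z.
\]
We integrate \eqref{res}, with $\lambda=q$, against this measure. Each term converges because $\phi>\Phi(q)$. By \eqref{Z}, the result is the right-hand side of \eqref{p} plus $A'\e^{-\Phi(q)y}$, for some constant $A'$. For $y>b_2$, the right-hand side of \eqref{p} already equals $A\e^{-\phi(y-b_2)}$, so $A'=0$.

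If $x\leq b_1<y$, then $p(y)=AZ^{(q)}(b_2-y,\phi)$, which is non-increasing in $y$.
\end{proof}

\begin{lema}\label{ito}
Let $f\in C^2(\R)$ have bounded first and second derivatives, with $f'=\beta$ on $(-\infty,0]$. Then
\[
v_X^\br(x)=f(x)+\int\big[(\cL-q)f+\cG^\br f\big]\der\mu.
\]
\end{lema}

\begin{proof}
The continuous part of $R$ grows only when $U=0$, and each jump of $R$ moves the surplus from a negative value to $0$. Each unit injected therefore raises $f(U)$ by exactly $\beta$. By It\^o's formula,
\begin{align*}
\E[\e^{-qt}f(U(t))]&=f(x)+\beta\,\E\int_{[0,t]}\e^{-qs}\der R(s)\\
&\quad+\E\int_0^t\e^{-qs}\Big\{(\cL-q)f(U(s))+r[f(b_1)-f(U(s))]\uno_{\{U(s)>b_2\}}\Big\}\der s.
\end{align*}
The local martingales involved are martingales, by \eqref{growth}, the bound on $f'$, and $\int(z^2\wedge|z|)\Pi(\der z)<\infty$. Let $t\to\infty$. By \eqref{growth}, the left-hand side tends to $0$ and the last term converges, which also shows that the strategy is admissible. The claim follows because the expected discounted net dividends equal $r\int_{(b_2,\infty)}(y-b_1-\alpha)\mu(\der y)$.
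\end{proof}

\section{Verification of risk aversion}\label{ver}

\begin{teor}\label{main}
Let $X,\tX\in\cS$ satisfy $X\preceq\tX$, where $X$ has non-monotone paths and $\tX$ is regular. Let $\br^*$ be the optimal pair for $\tX$. Then
\begin{equation}\label{ineq}
v_X(x)\geq v_X^{\br^*}(x)\geq v_{\tX}(x)\qquad\text{for all }x\in[0,b_1^*].
\end{equation}
The second inequality is strict unless $X$ and $\tX$ have the same law. If $\tX$ satisfies \eqref{cond}, the weak inequalities hold for every $x\geq0$.
\end{teor}

Write $w=v_{\tX}$. Let $\mu$, $p$ and $\phi$ be the objects of Section \ref{expr} for the \emph{safer} process $X$, controlled with the barriers $\br^*$ of the \emph{riskier} one. Take smooth probability densities $\eta_\eps$ supported in $(0,\eps)$, and put $w_\eps(y):=\int w(y-s)\eta_\eps(s)\der s$.

We need two lemmas. The first deals with the lack of smoothness of $w$ and is proved in Appendix \ref{B}. The second takes the place of concavity.

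\begin{lema}\label{smooth}
For every $x\geq0$, we have $\int[(\tL-q)w_\eps+\cG^{\br^*}w_\eps]\der\mu\to0$ as $\eps\downarrow0$.
\end{lema}

\begin{lema}\label{key}
Let $x\in[0,b_1^*]$ and $\Psi(u):=\int w(y+u)\mu(\der y)$. There is $k>0$ such that $u\mapsto\Psi(u)+k\e^{\phi u}$ is concave on $(-\infty,0]$.
\end{lema}

\begin{proof}[Proof of Theorem \ref{main}]
The first inequality holds by definition. The function $w_\eps$ satisfies the assumptions of Lemma \ref{ito}. Put $\Psi_\eps:=\Psi*\eta_\eps$, so that $\Psi_\eps(u)=\int w_\eps(y+u)\mu(\der y)$. By Lemmas \ref{ito} and \ref{smooth} and Fubini's theorem,
\[
v_X^{\br^*}(x)-w(x)=\lim_{\eps\downarrow0}\int(\cL-\tL)w_\eps\,\der\mu=\lim_{\eps\downarrow0}(\cL-\tL)\Psi_\eps(0).
\]
Let $x\leq b_1^*$. Since $\eta_\eps$ is supported in $(0,\eps)$, Lemma \ref{key} gives $\Psi_\eps''(u)\leq-k\phi^2\e^{\phi(u-\eps)}$ for $u\leq0$. We may therefore apply \eqref{gen}:
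\begin{equation}\label{diff}
(\cL-\tL)\Psi_\eps(0)=(m-\widetilde m)\int w_\eps'\,\der\mu-\int_{[0,\infty)}\Psi_\eps''(-s)(\tG-\Gamma)(\der s).
\end{equation}
Letting $\eps\downarrow0$, we conclude that
\[
v_X^{\br^*}(x)-w(x)\geq(m-\widetilde m)\int w'\,\der\mu+k\phi^2\int_{[0,\infty)}\e^{-\phi s}(\tG-\Gamma)(\der s).
\]
Both terms are non-negative. As $w'>0$, their sum vanishes only if $m=\widetilde m$ and $\Gamma=\tG$. By \eqref{psi}, this means that the laws agree.

If $\tX$ satisfies \eqref{cond}, then $w$ is concave by Proposition \ref{crit}. So is $\Psi_\eps$, for any $x\geq0$, and \eqref{diff} is again non-negative.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
By Proposition \ref{MP}(iii), $w'=1+(w'-1)^+-(1-w')\uno_{(b_1^*,\infty)}$ away from $0$. Hence, for $u\leq0$,
\begin{align*}
\Psi'(u)=\frac1q&+\int_0^\infty[w'(y+u)-1]^+p(y)\der y\\
&-\int_{b_1^*}^{b_2^*}[1-w'(z)]p(z-u)\der z-\int_{b_2^*}^\infty[1-w'(z)]p(z-u)\der z.
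\end{align*}
The first integral is non-increasing in $u$, by Lemma \ref{shape}. In the second, $1-w'(z)>0$ and $z-u>b_1^*$, so this integral is non-decreasing in $u$ by Proposition \ref{occ}. By the same proposition, the third integral equals $k\phi\e^{\phi u}$, where
\[
k:=\frac A\phi\int_{b_2^*}^\infty[1-w'(z)]\e^{-\phi(z-b_2^*)}\der z>0.
\]
Thus $\Psi'(u)+k\phi\e^{\phi u}$ is non-increasing on $(-\infty,0]$.
\end{proof}

\subsection{Consequences}

For the owners' value \eqref{V}, neither regularity nor a bound on $x$ is needed.

\begin{coro}\label{all}
Let $r\in(0,\infty]$, and let $X,\tX\in\cS$ satisfy $X\preceq\tX$. Then $V_X(x)\geq V_{\tX}(x)$ for every $x\geq0$.
\end{coro}

\begin{proof}
In the setting of Theorem \ref{main}, Proposition \ref{MP}(iii) shows that the supremum defining $V_{\tX}(x)$ is attained at $y=x\wedge b_1^*$, where \eqref{ineq} applies. In general, $X+\eps B\preceq\tX+\eps B$ and both processes are regular, so Lemma \ref{approx}(ii) gives the result for finite $r$. For $r=\infty$, use Lemma \ref{approx}(iii).
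\end{proof}

Theorem \ref{main} also solves the problem when the law of the surplus is only known to belong to a family with a riskiest member.

\begin{coro}
Let $\mathcal M\subset\cS$ be a family of processes with non-monotone paths. Suppose that it contains a regular $\tX$ with $X\preceq\tX$ for all $X\in\mathcal M$, and let $\br^*$ be optimal for $\tX$. For $x\in[0,b_1^*]$, the periodic $\br^*$-barrier strategy maximizes the worst-case expected NPV over $\mathcal M$, and the maximum is $v_{\tX}(x)$.
\end{coro}

\begin{proof}
By \eqref{ineq}, this strategy earns at least $v_{\tX}(x)$ in each model. No strategy earns more in the model $\tX$.
\end{proof}

Arrow's theorem \cite{Arr} on the optimality of deductibles also survives the loss of concavity. Consider a Cram\'er--Lundberg process, possibly perturbed by Brownian motion, with integrable claims distributed as $J$. A reinsurance treaty, chosen once and for all, is a measurable function $\varrho$ with $0\leq\varrho(z)\leq z$ that gives the retained part of a claim $z$.

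\begin{coro}
Suppose that the reinsurance premium rate depends on $\varrho$ only through $\E[J-\varrho(J)]$. For each treaty $\varrho$ there is $d\in[0,\infty]$ such that the treaty $z\mapsto z\wedge d$ gives an owners' value \eqref{V} at least as large, simultaneously for all $x,q,\alpha,\beta$ and $r\in(0,\infty]$.
\end{coro}

\begin{proof}
Choose $d$ with $\E[J\wedge d]=\E[\varrho(J)]$. The two surplus processes then have the same mean and Gaussian coefficient. For $s<d$,
\[
\E(J\wedge d-s)^+=\E[J\wedge d]-\E[J\wedge s]\leq\E[\varrho(J)]-\E[\varrho(J)\wedge s]=\E(\varrho(J)-s)^+.
\]
For $s\geq d$ the left-hand side is zero. Now apply Corollary \ref{all}.
\end{proof}

\section{Necessity of the restrictions}\label{nec}

\subsection{Upward jumps}

\begin{teor}\label{up}
Let $Y$ be a L\'evy process with mean zero and finite variance.
\begin{enumerate}
\item[(i)] If $Y$ has no upward jumps, then $V_{X+Y}\leq V_X$ for every independent $X\in\cS$ and all values of the parameters.
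\item[(ii)] If $Y$ has upward jumps, there are an independent Brownian motion with positive drift $X$, and parameters $q,r,\alpha\in(0,\infty)$ and $\beta>1$, such that $V_{X+Y}(x)>V_X(x)$ for every $x\geq0$.
\end{enumerate}
\end{teor}

The reason for (ii) is that income arriving in lumps waits for less time before it is worth distributing. The next lemma, proved in Appendix \ref{C}, shows that this effect can outweigh that of the Gaussian part and the downward jumps.

\begin{lema}\label{cycle}
Let $Y$ be as in Theorem \ref{up}(ii). There are $b,\eps>0$ with the following property. If $U=S+R$ is the process $S(t):=t+Y(\eps t)$ reflected at $0$, and $\tau:=\inf\{t:U(t)>b\}$, then $\E[\tau]$ and $\E[R(\tau)]$ are finite and
\[
\ell:=\frac{\E\int_0^\tau U(t)\der t+b^2/2}{\E[\tau]}<b.
\]
\end{lema}

\begin{proof}[Proof of Theorem \ref{up}]
Part (i) follows from Corollary \ref{all}. For (ii), take $b$ and $\eps$ from Lemma \ref{cycle} and set $\alpha=qb^2/2$.

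For the process $D(t)=t$ we have $\Phi(q)=q$ and $b-(1-\e^{-qb})/q\leq\alpha$. Since $h_b(y)-y$ is non-increasing, Lemma \ref{bounds}(i) gives, for all $r$ and $\beta$,
\begin{equation}\label{det}
\sup_{y\geq0}[v_D(y)-y]\leq\frac{\e^{-qb}}{q}\leq\frac1q-b+\frac{qb^2}{2}.
\end{equation}
For the process $S$, with $r=\infty$ and $x=0$, reflect at $0$ and pay out the whole surplus whenever it exceeds $b$. The cycles are independent and identically distributed. By Lemma \ref{approx}(i), the expected NPV is at least
\[
\frac1q-\ell_q-(\beta-1)\frac{\E[R(\tau)]}{\E[1-\e^{-q\tau}]},\qquad\ell_q:=\frac{\E\big[q\int_0^\tau\e^{-qt}U(t)\der t+\alpha\e^{-q\tau}\big]}{\E[1-\e^{-q\tau}]}.
\]
As $q\downarrow0$, we have $\ell_q\to\ell<b$. Fix $q$ with $\ell_q<b-qb^2/2$. Then fix $\beta>1$ so close to $1$ that this NPV exceeds the right-hand side of \eqref{det}. By Lemma \ref{approx}(iii), $v_S(0)>\sup_y[v_D(y)-y]$ for some finite $r$. By Lemma \ref{approx}(ii), this remains true after a small multiple $\eps'B$ is added to both $S$ and $D$.

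Finally, replacing $t$ by $t/\eps$ and $(q,r)$ by $(q/\eps,r/\eps)$ does not change value functions. With $X(t):=t/\eps+\eps'B(t/\eps)$ we obtain
\[
V_{X+Y}(x)\geq x+v_{X+Y}(0)>x+\sup_{y\geq0}[v_X(y)-y]\geq V_X(x).\qedhere
\]
\end{proof}

\subsection{Large initial capital}

If the fee is high, every mean-preserving increase in risk is preferred at some imposed initial capital.

\begin{prop}\label{large}
Let $X\preceq\tX$ be processes in $\cS$ with non-monotone paths, equal means and different laws, and fix $q,r,\beta$. There is $y>0$ such that $v_{\tX}(\alpha-y)>v_X(\alpha-y)$ for all sufficiently large $\alpha$.
\end{prop}

\begin{proof}
By \eqref{psi}, $\widetilde\psi>\psi$ on $(0,\infty)$, so $\widetilde\Phi(q)<\Phi(q)$. Lemma \ref{bounds}(i), with $a=\alpha$, and Lemma \ref{bounds}(iii) give
\begin{equation}\label{rev}
v_{\tX}(\alpha-y)-v_X(\alpha-y)\geq\e^{-\widetilde\Phi(q)(K+y)}-\frac{\e^{-\Phi(q)y}}{\Phi(q)}-\beta\widetilde I(\alpha-y),\qquad0\leq y\leq\alpha.
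\end{equation}
Choose $y$ so large that the first term exceeds the second, and let $\alpha\to\infty$.
\end{proof}

\begin{rem}
The interval $[0,b_1^*]$ in Theorem \ref{main} cannot be replaced by $[0,\theta b_2^*]$ for any fixed $\theta\in(0,1)$. Take $X(t)=t+\frac\sigma2B(t)$ and $\tX(t)=t+\sigma B(t)$ with $\sigma^2=2\theta/q$. Then $\widetilde\Phi(q)<\Phi(q)<q$ and $\widetilde I(\theta\alpha)\leq\frac{\sigma^2}{2}\e^{-q\alpha}$. So \eqref{rev} is positive at $\alpha-y=\theta\alpha$ for large $\alpha$, while $b_2^*>\alpha$ by Proposition \ref{MP}(ii)--(iii). We do not determine the exact range of initial capitals on which \eqref{ineq} holds for a given pair of processes.
\end{rem}

\subsection{Deterministic decision times}

Poisson times often serve as a tractable substitute for a fixed calendar. For the present question the two give different answers.

\begin{prop}
Suppose that dividends may be paid only at the times $1,2,\dots$, and let $q>0$, $\beta>1$ and $\alpha=1-\e^{-q}$. For all sufficiently small $\sigma>0$, the value at $x=0$ is strictly larger for $t+\sigma B(t)$ than for the riskless process $t$.
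\end{prop}

\begin{proof}
Put $\delta=\e^{-q}$. Let $l_n$ be the dividend at time $n$, $u_n$ the surplus just after it, and $j_n$ the capital injected in the $n$th period. Summation by parts, with $1-\delta=\alpha$, gives for every $\sigma\geq0$
\begin{equation}\label{sum}
\E\sum_{n\geq1}\delta^n\big[l_n-\alpha\uno_{\{l_n>0\}}-j_n\big]=\E\sum_{n\geq1}\delta^n\big[1-\alpha(u_n+\uno_{\{l_n>0\}})\big].
\end{equation}
The expected NPV is at most the left-hand side. If $\sigma=0$, then $u_n\geq1$ whenever $l_n=0$, so the value is at most $\delta^2/(1-\delta)$.

If $\sigma>0$, reflect at $0$, so that $\E[j_n]\leq\sigma^2/2$. The expected NPV then differs from \eqref{sum} by $O(\sigma^2)$. Pay out the whole surplus at every date, except that nothing is paid at time $1$ if $U(1-)<1$. Then $u_n+\uno_{\{l_n>0\}}\leq1$ for $n\geq2$, and
\[
\E\big[u_1+\uno_{\{l_1>0\}}\big]=\E[U(1-)\wedge1]\leq1-\frac{\sigma}{\sqrt{2\pi}}+\frac{\sigma^2}{2}.
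\]
The value is therefore at least $\delta^2/(1-\delta)+\delta\alpha\sigma/\sqrt{2\pi}-O(\sigma^2)$.
\end{proof}

\appendix

\section{Proofs of Lemmas \ref{order}, \ref{approx} and \ref{bounds}}\label{A}

\begin{proof}[Proof of Lemma \ref{order}]
By approximation, it is enough to consider smooth $f$ with bounded derivatives. Suppose that $X\preceq\tX$, and take the two processes independent. The function $s\mapsto\E f(X(s)+\tX(t-s))$ has derivative $\E[(\cL-\tL)f(X(s)+\tX(t-s))]$, which is non-negative by \eqref{gen}.

Conversely, differentiating the assumed inequality at $t=0$ gives $\cL f(0)\geq\tL f(0)$. The choice $f(y)=y$ yields $m\geq\widetilde m$. The choice $f'(y)=\int_{-\infty}^{-y}\chi(s)\der s$, with $\chi\geq0$ smooth and compactly supported, yields
\[
\int_{[0,\infty)}\chi\,\der(\tG-\Gamma)\geq-(m-\widetilde m)\int_{-\infty}^0\chi(s)\der s.
\]
The last integral can be made arbitrarily small without changing $\chi$ on $[0,\infty)$. Hence $\Gamma\leq\tG$.
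\end{proof}

\begin{proof}[Proof of Lemma \ref{approx}]
(i) Write $\int_{[0,\infty)}\e^{-qt}\der L(t)=q\int_0^\infty\e^{-qt}L(t)\der t$, do the same for $R$, and use $L+U=x+X+R$. As $L,U\geq0$, this also shows that the expected discounted dividends are finite.

(ii) If $(L,R)$ is admissible for $X$, then adding $\eps\sup_{s\leq t}(-B(s))$ to $R(t)$ makes it admissible for $X+\eps B$. The extra expected cost is $\beta\eps/\sqrt{2q}$. Conversely, after adjoining an independent Brownian motion, any process with the law of $X+\eps B$ can be split into these two summands. Then add $\eps\sup_{s\leq t}B(s)$ to the injections.

(iii) The first assertion is clear. Given a strategy for $r=\infty$, adjoin an independent $N^r$, postpone each dividend to the next arrival time, and keep $R$. This does not lower the surplus or raise the discounted fees. It multiplies the expected discounted gross dividends by $r/(q+r)$, which tends to $1$.
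\end{proof}

\begin{proof}[Proof of Lemma \ref{bounds}]
(i) The function $h_a$, defined on $\R$ by the same formula, is familiar from optimal stopping with a linear reward; see \cite{DLT}. It is positive and convex, and $h_a'$ is Lipschitz with $0<h_a'\leq1$. On $(-\infty,a)$ we have $\cL h_a=qh_a$. For $y>a$, Taylor's formula as in \eqref{gen} and the monotonicity of $\gamma$ give
\[
\cL h_a(y)=m+\Phi\int_0^\infty\e^{-\Phi s}\gamma(s+y-a)\der s\leq\frac{\psi(\Phi)}{\Phi}=\frac q\Phi\leq qh_a(y).
\]
The function $h_a(y)-y$ is non-increasing, and its total fall over $[0,\infty)$ is $a-(1-\e^{-\Phi a})/\Phi\leq\alpha$. Thus $h_a(y)-h_a(y-l)\geq l-\alpha$ for $0\leq l\leq y$.

These inequalities pass to the smooth functions $h(y)=\int h_a(y+s)\eta_\eps(s)\der s$, with $\eta_\eps$ as in Section \ref{ver}. Apply It\^o's formula to any admissible strategy, counting an injection before a simultaneous dividend:
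\[
0\leq\E[\e^{-qt}h(U(t))]\leq h(x)+\E\int_{[0,t]}\e^{-qs}\der R(s)-\E\sum_{s\leq t:\,\Delta L(s)>0}\e^{-qs}[\Delta L(s)-\alpha].
\]
Let $t\to\infty$ and then $\eps\downarrow0$.

(ii) Inject as if the initial capital were zero. Pay $x$ at the first decision time, and never pay again.

(iii) Choose $K$ with $rK/(q+r)-\beta I(0)=1$. Reflect at $0$ until the time $\zeta$ at which the surplus reaches $\alpha+K$, and then follow the strategy in (ii). The injections before $\zeta$ cost at most $\beta I(x)$. Since the reflected process dominates $x+X$, we have $\E[\e^{-q\zeta}]\geq\e^{-(\alpha+K-x)\Phi}$.
\end{proof}

\section{Proof of Lemma \ref{smooth}}\label{B}

Let $H:=\tL w$ on $\R\setminus\{0\}$. Then $H=\beta\widetilde m$ on $(-\infty,0)$, and $H=qw-\cG^{\br^*}w$ on $(0,\infty)$ by Proposition \ref{MP}(ii). In particular, $H$ is continuous away from $0$, and $|H(y)|$ is bounded by a multiple of $1+|y|$. We claim that
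\begin{equation}\label{comm}
\tL w_\eps=H*\eta_\eps.
\end{equation}

Splitting $g$ into its positive and negative parts in the integral in \eqref{wp} shows that $w'$ is a difference of monotone functions. So $w'$ has locally bounded variation on $\R$. For $-1\leq z<0$, the quantity $|w(y+z)-w(y)-zw'(y)|$ is at most $|z|$ times the variation of $w'$ on $[y+z,y]$. For all $z$ it is at most $2\beta|z|$. Hence, for each compact set $E$, there is a constant $c_E$ with
\[
\int_E|w(y+z)-w(y)-zw'(y)|\der y\leq c_E(z^2\wedge|z|),\qquad z<0.
\]
By Fubini's theorem, the jump part of $\tL$ commutes with the convolution, and so does the drift part. If $\widetilde\sigma>0$, then $w'$ is continuous on $\R$, is $C^1$ away from $0$ and has locally bounded variation. It is then locally absolutely continuous, and $w_\eps''=w''*\eta_\eps$. This proves \eqref{comm}.

It follows that $(\tL-q)w_\eps+\cG^{\br^*}w_\eps\to0$ pointwise on $(0,\infty)$. For $\eps\leq1$, these functions are dominated by a multiple of $1+y$. Since $\mu(\{0\})=0$ and $\mu$ has a finite first moment, dominated convergence applies.\qed

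\section{Proof of Lemma \ref{cycle}}\label{C}

Let $\varsigma^2$ be the variance of $Y(1)$ and $\Pi_Y$ the L\'evy measure of $Y$. Choose $z_0>0$ with $d:=\int_{(z_0,\infty)}z^2\Pi_Y(\der z)>0$, and fix $b>0$ for the moment. Since $U\geq S$ and $S$ has mean $1$, we have $\E[\tau]<\infty$.

Deleting the jumps larger than $z_0$ from $S$ gives a smaller L\'evy process, with mean $1-O(\eps)$ and variance $\eps(\varsigma^2-d)$ per unit time. Kingman's inequality \cite{King} states that the expected maximum of a random walk with negative mean is at most the variance of a step divided by twice the absolute value of its mean. Applying it to the negatives of the dyadic skeletons of this process, we obtain, for small $\eps$,
\begin{equation}\label{king}
\E[R(\tau)]\leq\E\Big[-\inf_{t\geq0}S(t)\Big]\leq\frac{\eps(\varsigma^2-d)}{2(1-O(\eps))}.
\end{equation}

The continuous part of $R$ grows only when $U=0$, and $U(t-)+\Delta S(t)=-\Delta R(t)$ at each jump of $R$. It\^o's formula therefore gives
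\[
(U(\tau)-b)^2+\sum_{t\leq\tau}(\Delta R(t))^2=b^2-2\int_0^\tau(b-U(t-))\der S(t)-2bR(\tau)+[S](\tau).
\]
By the compensation formula, the left-hand side has expectation $\eps\,\E\int_0^\tau\kappa_b(U(t))\der t$, where
\[
\kappa_b(y):=\int\operatorname{dist}(y+z,[0,b])^2\,\Pi_Y(\der z),\qquad y\in[0,b].
\]
This function is continuous and bounded by $\varsigma^2$. Taking expectations,
\begin{equation}\label{quad}
2\,\E\int_0^\tau(b-U(t))\der t-b^2=\eps\varsigma^2\E[\tau]-2b\,\E[R(\tau)]-\eps\,\E\int_0^\tau\kappa_b(U(t))\der t.
\end{equation}

Let $\eps\downarrow0$. Then $U(t)\to t$ locally uniformly in probability, and $\tau\to b$ in probability. By Wald's identity,
\[
\E[\tau]=\E[S(\tau)]\leq b+\E[U(\tau)-b]\leq b+\sqrt{\eps\varsigma^2\E[\tau]}.
\]
Hence $\limsup\E[\tau]\leq b$, and $\tau\to b$ in $L^1$. The last expectation in \eqref{quad} thus converges to
\[
M(b):=\int_0^b\kappa_b(y)\der y=\int_0^b\!\int\big[(|z|-y)^+\big]^2\Pi_Y(\der z)\der y.
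\]
Combining this with \eqref{king},
\[
\liminf_{\eps\downarrow0}\frac1\eps\bigg[2\,\E\int_0^\tau(b-U(t))\der t-b^2\bigg]\geq bd-M(b).
\]
Because the variance is finite, $M(b)/b\to0$ as $b\to\infty$. Choose $b$ with $M(b)<bd$, and then $\eps$ small. We get $\E\int_0^\tau(b-U(t))\der t>b^2/2$, which is the inequality $\ell<b$.\qed

\end{document}
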